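# *t*-Entropy: An Almost Linear Bound on the Crossings of Entropy Curves, with Some Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *t*-entropy of Chakraborty, Paul and Das depends on an order $c>0$, and its ranking of two distributions may change with $c$. We ask how often this can happen on $n$ points. Descartes' rule of signs gives a linear bound for the Rényi entropy, but only an exponential one for the *t*-entropy. We prove that two *t*-entropy curves meet at most $n\exp\big(C\sqrt{\log(2T)\log(2nT)}\big)$ times, where $T$ is the ratio of the largest surprisal to the smallest. This is $n^{1+o(1)}$ whenever the nonzero probabilities lie between $\exp(-n^{o(1)})$ and $1-n^{-o(1)}$, and the exponent $1$ is optimal. The same bound holds for the real zeros of a shallow tanh network without hidden biases. The proof applies a sieve to a Dirichlet $L$-function attached to the inverse tangent.

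## 1 Introduction

Chakraborty, Paul and Das (2021) defined the *t*-entropy of a probability vector $\mathbf p=(p_1,\dots,p_n)$ by
$$H_c(\mathbf p)=\sum_{r=1}^n p_r\tan^{-1}\big(p_r^{-c}\big)-\frac{\pi}{4},\qquad c>0 .$$
They established its axiomatic properties for each fixed $c$. We study the whole curve $c\mapsto H_c(\mathbf p)$. It starts at $H_0(\mathbf p)=0$. In terms of the surprisals $t_r=\log(1/p_r)$, its derivative is
$$\frac{\partial}{\partial c}H_c(\mathbf p)=\frac12\sum_{r:\,0<p_r<1}p_rt_r\operatorname{sech}(t_rc).\tag{1}$$
Comparing two such curves therefore leads to counting the zeros of a sum of dilates of $\operatorname{sech}$.

### 1.1 A Brief History of Zero Counting

By the Descartes–Laguerre rule, a nontrivial sum of $n$ real exponentials has at most $n-1$ real zeros. Hence two distinct Rényi or Tsallis curves on $n$ points meet fewer than $2n$ times. Harremoës (2009) determined the joint range of Rényi entropies of several orders.

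For $\operatorname{sech}$ and $\tanh$, clearing denominators produces exponentially many terms, and the general theory of Khovanskii (1991) does no better. Goebbels (2018) points out this obstacle for sums of logistic functions.

Polynomial bounds are known for several neighbouring classes. Koiran, Portier and Tavenas (2015) treat sums of products of powers of polynomials. Binyamini et al. (2026) use differential equations to treat sums of radicals and Gaussian mixtures. Our kernels have infinitely many poles, so they satisfy no linear differential equation with polynomial coefficients. Lezeau and Lotz (2026) obtain bounds polynomial in the width for sigmoid networks whose weights lie in a bounded part of a lattice. Table 1 shows the position in one variable.

**Table 1.** Bounds for the positive zeros of $\sum_{r\le n}a_rk(t_rc)$, with distinct $t_r>0$.

| Kernel $k$ | Condition on the $t_r$ | Bound | Method |
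|---|---|---|---|
| exponential | none | $n-1$ | rule of signs |
| sech, tanh | none | $2^{O(n)}$ | clearing denominators |
| sech, tanh | integers up to $R$ (so $R\ge n$) | $O(nR)$ | substituting for $e^c$ |
| sech, tanh | real, with ratios at most $n^{o(1)}$ | $n^{1+o(1)}$ | this paper |

**Motivation.** The segmentation experiments of Chakraborty, Paul and Das use $c=0.1$, $10$ and $50$, and the scores are not monotone in $c$. It is natural to ask how many times a comparison can be reversed by changing $c$, and how many values of the curve determine the distribution.

The classical route through variation-diminishing kernels is closed. Such kernels have zero-free Mellin transforms (Schoenberg, 1950), while that of $\operatorname{sech}$ contains a Dirichlet $L$-function. Jensen's formula does give a polynomial bound when the $t_r$ are comparable. However, it needs a lower bound for the function near the zeros being counted. Such lower bounds are easy for $c\lesssim1$ and for $c\gtrsim n$, and carrying them across the range in between costs a power of $n$. We obtain lower bounds throughout that range from the multiplicative structure and the functional equation of the $L$-function.

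The contributions of this paper are the following.

- We bound the number of meetings of two *t*-entropy curves by $n^{1+o(1)}$ when the surprisal ratio is $n^{o(1)}$. The exponent is optimal.
- The count includes multiplicities, and it requires no separation between the probabilities and no margin between the curves.
- We derive consequences for image thresholding, for identifying a distribution from its entropies, and for tanh networks.

## 2 Background

### 2.1 Notation

The letter $C$ denotes a positive absolute constant that may change from line to line. Zeros are counted with multiplicity unless we say otherwise. We write $z=x+i\eta$ and $\widehat h(x)=\int_{\mathbb R}h(u)e^{ixu}\,du$. The letter $\ell$ always denotes a prime, and $\mu$ is the Möbius function.

### 2.2 Classical Results

**(R1) Turán–Nazarov inequality** (Nazarov, 1993). Let $A$ be a sum of at most $h$ terms $be^{i\lambda x}$, with $b\in\mathbb C$ and $\lambda\in\mathbb R$. If $E$ is a subset of positive measure of an interval $I$, then
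$$\sup_I|A|\le(C|I|/|E|)^{h-1}\sup_E|A|.$$

**(R2) Remez and Bernstein inequalities** (Borwein and Erdélyi, 1995). If $P$ is a polynomial of degree at most $h$ and $E\subset[-N,N]$ has positive measure, then for all $z\in\mathbb C$,
$$|P(z)|\le(8N/|E|)^h(1+2|z|/N)^h\sup_E|P|.$$

**(R3) Jensen's inequality.** Let $h$ be analytic in the unit disc, with $|h|\le M$ and $h(w_0)\neq0$. Then
$$\sum_{h(w)=0}\log\Big|\frac{1-\bar ww_0}{w-w_0}\Big|\le\log\frac{M}{|h(w_0)|}.$$

**(R4) Wronskian criterion** (see Koiran, Portier and Tavenas, 2015, Theorem 7). Suppose that for every $h\le n$ the Wronskian of $f_1,\dots,f_h$ has no zero on an interval. Then a nontrivial linear combination of $f_1,\dots,f_n$ has at most $n-1$ zeros there.

**(R5) Barban–Vehov sieve** (Barban and Vehov, 1968; Graham, 1978). For $y\ge3$, put
$$\lambda_d=\mu(d)\,\frac{\log^+(y^2/d)-\log^+(y/d)}{\log y},\qquad \theta(m)=\sum_{d\mid m}\lambda_d .$$
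Then $\sum_{m\le v}\theta(m)^2\le Cv/\log y$ for all $v\ge y^4$.

Note that $|\lambda_d|\le1$, that $\lambda_d=\mu(d)$ for $d\le y$, and that $\lambda_d=0$ for $d>y^2$. Consequently $|\theta(m)|\le y^2$, and
$$\theta(1)=1,\qquad\theta(m)=0\ \ (1<m\le y),\qquad\theta(\ell m)=\theta(m)\ \ (\ell>y^2).\tag{2}$$

## 3 Definition and Properties of the Crossing Number

### 3.1 Formulation of the main results

**Definition 1.** The *crossing number* $Z(\mathbf p,\mathbf q)$ is the number of zeros of $c\mapsto H_c(\mathbf p)-H_c(\mathbf q)$ in $(0,\infty)$.

**Definition 2.** Given finitely many probability vectors, let $p_-$ and $p_+$ be the smallest and the largest of their entries in $(0,1)$. Their *surprisal ratio* is $T=\log p_-/\log p_+$.

**Theorem 1.** *Let $\mathbf p$ and $\mathbf q$ be probability vectors on $n$ points that are not permutations of each other, and let $T$ be their surprisal ratio. Then*
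$$Z(\mathbf p,\mathbf q)\le n\exp\Big(C\sqrt{\log(2T)\log(2nT)}\Big).\tag{3}$$
*For every $n\ge3$ there is such a pair with $T\le2$ and $Z(\mathbf p,\mathbf q)\ge n-2$.*

**Example 1.** If all entries lie in $[n^{-b},n^{-a}]$ for fixed $b>a>0$, the bound is $ne^{O(\sqrt{\log n})}$. For histograms of polynomially many observations with no entry above $0.99$, it is $ne^{O(\sqrt{\log n\log\log n})}$.

We deduce Theorem 1 from a statement with arbitrary coefficients.

**Theorem 2.** *Let $j\in\{1,2\}$, let $0<t_1<\dots<t_n\le Tt_1$, and let $a_1,\dots,a_n$ be real and not all zero. Then the number of zeros in $(0,\infty)$ of*
$$F(c)=\sum_{r=1}^na_r\operatorname{sech}^j(t_rc)$$
*is at most $n\exp\big(C\sqrt{\log(2T)\log(2nT)}\big)$.*

*Proof of Theorem 1.* Some value in $(0,1)$ occurs in $\mathbf p$ and $\mathbf q$ with different multiplicities. By (1), the derivative of $H_c(\mathbf p)-H_c(\mathbf q)$ is then a sum as in Theorem 2, with $j=1$ and at most $2n$ terms. Rolle's theorem gives (3) after $C$ is enlarged.

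For the lower bound, fix any $n-2$ orders. The vectors with $p_1>\dots>p_n$ close to the uniform vector form an open set of dimension $n-1$. The chosen entropies map this set continuously into $\mathbb R^{n-2}$. By invariance of domain, the map is not injective. ∎

### 3.2 Properties of the sum $F$

By rescaling $c$, we may assume $1\le t_r\le T$. We use the parameters
$$W=\lceil\log 2T\rceil,\qquad K=B\sqrt{W(W+\log n)},\qquad y=e^K,\qquad N=\lceil ny^{14}\rceil .$$
Here $B$ is a sufficiently large absolute constant. The constants $C$ in this subsection do not depend on $B$. Since $\log N\le\log n+15K$,
$$K\ge BW,\qquad W\log N\le 16K^2/B.\tag{4}$$

Put
$$f(u)=e^{(j-1/2)u}F(e^u),\qquad\kappa(u)=e^{(j-1/2)u}\operatorname{sech}^j(e^u).$$
Then $f$ is a linear combination of translates of the integrable function $\kappa$, and
$$\widehat f=A_0\,\widehat\kappa,\qquad A_0(z)=\sum_ra_rt_r^{1/2-j}\,t_r^{-iz}.$$

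If $j=1$, let $\chi$ be the nontrivial character modulo $4$ and let $\omega(z)=1$. If $j=2$, let $\chi\equiv1$ and $\omega(z)=3-2\sqrt2\cos(z\log2)$. In both cases $\omega\ge1/6$ on $\mathbb R$. Let $L(s)$ be the continuation of $\sum_m\chi(m)m^{-s}$.

We need two lemmas, whose proofs are in Appendix A.

**Lemma 1.** *The functions $\omega(z)L(\frac12\pm iz)$ are entire, with polynomial growth in horizontal strips, and*
$$|\widehat\kappa(x)|\le C(1+|x|)^2e^{-\pi|x|/2}.$$
*There are entire functions $g_\pm$, of at most exponential growth in horizontal strips, such that*
$$g_\pm(x)\,\widehat\kappa(x)=\omega(x)L(\tfrac12\pm ix)\qquad(x\in\mathbb R).$$
*On the two lines $|\eta|=N$ they satisfy*
$$|g_+(z)|\le N^{\eta}e^{C(N+|x|)},\qquad|g_-(z)|\le e^{C(N+|x|)}.$$

**Lemma 2.** *The function $F$ has at most $Cn$ zeros in $(0,1/(4T)]$, and at most $n-1$ zeros in $[CnW,\infty)$.*

Let $A=\omega A_0$. This is a nonzero exponential sum with at most $3n\le N$ terms, and its frequencies lie in $[-W,W]$. We multiply $F$ by a positive constant so that $1$ is a median of $|A|$ on $[-N,N]$. Thus the sets $\{|A|\le1\}$ and $\{|A|\ge1\}$ each meet $[-N,N]$ in measure at least $N$.

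We begin with upper bounds.

**Property 1 (Boundedness).** *For all $z\in\mathbb C$,*
$$|A(z)|\le\exp(CN+|z|+W|\eta|).$$
*Moreover, $|f(w)|\le e^{CN}$ for $|\operatorname{Im}w|\le\frac12$.*

*Proof.* By (R1), $|A(x)|\le C^N(1+|x|/N)^N$ for real $x$. The function $e^{iWz}A(z)(1-iz/N)^{-N}$ is bounded and analytic in the upper half-plane. Its modulus is at most $C^N$ on $\mathbb R$, and hence in the whole half-plane. The lower half-plane is symmetric, and the first bound follows.

By Lemma 1, we now have $|\widehat f(x)|\le e^{CN}(1+|x|)^2e^{-(\pi/2-1)|x|}$. Since $\pi/2-1>\frac12$, Fourier inversion gives the second bound. ∎

The size of $A$ may vary by exponentially large factors on $[-N,N]$. The next property replaces $A$ by a multiple of it that is well spread out. The construction is that of a Christoffel function.

**Property 2 (Flattening).** *There is an entire function $Y$ such that $\rho=AY$ satisfies*
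$$\int_{\mathbb R}\rho=N,\qquad0\le\rho(x)\le Ce^{-x^2/N^2}\quad(x\in\mathbb R),\tag{5}$$
$$|Y(z)|+|\rho(z)|\le\exp(CWN-Wx^2/N)\quad(|\eta|\le N).\tag{6}$$

*Proof.* Let $\gamma(z)=e^{-Wz^2/N}$. Let $\mathcal V\subset L^2(\mathbb R)$ be the space of functions $AP\gamma$, where $P$ is a complex polynomial of degree less than $WN$. Its dimension is $WN$.

Take $v=AP\gamma\in\mathcal V$ with $\|v\|_2=1$. The set where $|v|>1$ has measure at most $1$. Hence $|A|\ge1$ and $|v|\le1$ on a subset of $[-N,N]$ of measure at least $N/2$, and on that subset $|P|\le e^{WN}$. By (R2), $|P(z)|\le\exp(CWN+2W|z|)$ everywhere. Together with Property 1, this gives, for $|\eta|\le N$,
$$|P\gamma(z)|+|v(z)|\le e^{CW(N+|x|)-Wx^2/N}\le e^{CWN-Wx^2/(2N)}.\tag{7}$$

We claim that $S=\max_{\mathbb R}|v|$ satisfies $S^2\le CW$. We may assume $S\ge1$. By (7) and the three-lines theorem, $|v(z)|\le Se^{CW|\eta|}$ for $|\eta|\le N$. Cauchy's estimate on discs of radius $1/W$ gives $|v'|\le CWS$ on $\mathbb R$. So $|v|\ge S/2$ on an interval of length $1/(CW)$. Since $\|v\|_2=1$, the claim follows.

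Choose an orthonormal basis $v_b=AP_b\gamma$ of $\mathcal V$, and set
$$Y(z)=\frac1W\sum_{b=1}^{WN}P_b(z)\gamma(z)\,\overline{v_b(\bar z)}.$$
Then (6) follows from (7). On $\mathbb R$ we have $\rho=W^{-1}\sum_b|v_b|^2$, so $\rho\ge0$ and $\int\rho=N$. Also,
$$\sum_b|v_b(x)|^2=\max\{|v(x)|^2:v\in\mathcal V,\ \|v\|_2=1\}\le CW,$$
so $\rho\le C$. Using this for $|x|\le CN$, and (6) for larger $|x|$, gives the last inequality of (5). ∎

We now come to the arithmetic step. Since $N\ge y^{14}$, there are real numbers $X$ with
$$y^5\le X\le\sqrt N\,y^{-2}.\tag{8}$$
For any such $X$, define
$$D(z)=\sum_{d\le y^2}\ \sum_{X<\ell\le Xy}\frac{\lambda_d\,\chi(d\ell)}{\sqrt{d\ell}}\Big(\frac{\ell}{d}\Big)^{iz}.$$
The sum over $d$ is a mollifier in the sense of Selberg (1942). The sum over $\ell$ picks out the part of the Dirichlet series of $L$ with indices near $X$.

**Property 3 (Non-vanishing).** *For both signs and every $X$ satisfying (8), the integral*
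$$I_\pm=\int_{\mathbb R}\rho(x)\,L(\tfrac12\pm ix)\,D(\pm x)\,dx$$
*satisfies $|I_\pm|\ge1$.*

*Proof.* The integrand is entire, because $\rho$ contains the factor $\omega$. By (6) we may move the contour to the line on which the argument of $L$ has real part $2$. We expand $L$ there and move each term back. Since $\chi$ is completely multiplicative, we obtain
$$I_\pm=\sum_{X<\ell\le Xy}\ \sum_{m\ge1}\frac{\theta(m)\chi(m\ell)}{\sqrt{m\ell}}\ \widehat\rho\Big(\pm\log\frac{\ell}{m}\Big).\tag{9}$$

Moving the contour in $\widehat\rho$ to $\eta=N\operatorname{sgn}u$ gives $|\widehat\rho(u)|\le e^{C_0WN-N|u|}$, with an absolute constant $C_0\ge1$. Put $U=2C_0W$. By (4), $e^U\le y$ when $B$ is large.

Let $\sigma=\sum_{X<\ell\le Xy}1/\ell$. Mertens' estimate gives $\sum_{X<\ell\le Xy}(\log\ell)/\ell=K+O(1)$. As $Xy\le N$, it follows that
$$\sigma\ge\frac{K}{2\log N}.\tag{10}$$
We divide the terms of (9) into three groups.

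*Terms with $|\log(\ell/m)|>U$.* For $|u|>U$ we have $|\widehat\rho(u)|\le e^{-N|u|/2}\le e^{-N/4}e^{-2|u|}$. For each $\ell$,
$$\sum_m(m\ell)^{-1/2}\min(m/\ell,\ell/m)^2\le2.$$
There are at most $Xy$ primes, and $|\theta|\le y^2$. These terms therefore contribute at most $2Xy^3e^{-N/4}\le2Ne^{-N/4}\le1$ in absolute value.

*Terms with $|\log(\ell/m)|\le U$ and $\ell\mid m$.* Here $m/\ell\le y$, so by (2) only $m=\ell$ contributes. Since $\chi(\ell)^2=1$ and $\widehat\rho(0)=N$, the total is exactly $N\sigma$.

*Terms with $|\log(\ell/m)|\le U$ and $\ell\nmid m$.* Their total is $\int\rho\,Q$, where $Q(x)=\sum_\nu q_\nu e^{i\xi_\nu x}$ has one term for each such pair $\nu=(\ell,m)$:
$$q_\nu=\frac{\theta(m)\chi(m\ell)}{\sqrt{m\ell}},\qquad\xi_\nu=\pm\log\frac{\ell}{m}.$$
The fractions $\ell/m$ are in lowest terms, with $\ell\le Xy$ and $m\le Xy^2$. Hence two different pairs satisfy
$$|\xi_\nu-\xi_{\nu'}|\ge\frac1{\max(\ell m',\ell'm)}\ge\frac1{X^2y^3}\ge\frac1N .$$
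By (5) and the usual mean value argument for Dirichlet polynomials,
$$\int\rho|Q|^2\le CN\sum_{\nu,\nu'}|q_\nu q_{\nu'}|\,e^{-N^2(\xi_\nu-\xi_{\nu'})^2/4}\le CN\sum_\nu|q_\nu|^2 .$$

For fixed $\ell$, the range of $m$ is covered by at most $2U+1$ intervals $[v,ev]$ with $v\ge X/y\ge y^4$. By (R5), each of them contributes at most $C/K$ to $\sum\theta(m)^2/m$. Thus $\sum|q_\nu|^2\le CW\sigma/K$. The Cauchy–Schwarz inequality, (10) and (4) now give
$$\Big|\int\rho\,Q\Big|\le CN\sqrt{\frac{W\sigma}{K}}\le CN\sigma\,\frac{\sqrt{W\log N}}{K}\le\frac{C}{\sqrt B}\,N\sigma .$$

For large $B$, the three groups together give $|I_\pm|\ge N\sigma/2-1\ge K/4-1\ge1$. ∎

The next property is the lower bound that Jensen's inequality requires.

**Property 4 (Local lower bound).** *For every $u\in[-K,\log N]$ there is a real $u_1$ with*
$$|u_1-u|\le CK,\qquad|f(u_1)|\ge e^{-CKN}.$$

*Proof.* Choose a sign and a number $X$ satisfying (8). Put $u_0=\log(N/X)$ for the plus sign and $u_0=\log X$ for the minus sign. The possible values of $u_0$ fill the set
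$$[5K,\ \tfrac12\log N-2K]\ \cup\ [\tfrac12\log N+2K,\ \log N-5K].$$
We can therefore arrange that $|u_0-u|\le6K$.

Let $\Psi(z)=g_\pm(z)Y(z)D(\pm z)$. By Lemma 1, $\widehat f\,\Psi$ is the integrand of $I_\pm$. Fubini's theorem and Property 3 give
$$\Big|\int_{\mathbb R}f\,\widehat\Psi\Big|=|I_\pm|\ge1.\tag{11}$$

The sum $D$ has at most $Xy^3\le N$ terms. Their coefficients have modulus at most $1$, and $Xy^{-2}\le\ell/d\le Xy$. Hence $|D(\pm z)|\le NX^{\mp\eta}y^{2|\eta|}$. Combining this with Lemma 1, (6) and $W\le K$, we find that on both lines $|\eta|=N$,
$$|\Psi(z)|\le\exp\big(\eta u_0+CKN+C|x|-Wx^2/N\big).$$
Move the contour in $\widehat\Psi(v)$ to $\eta=N$ if $v\ge u_0$, and to $\eta=-N$ otherwise. With Property 1, this yields an absolute constant $C_1\ge1$ such that
$$|\widehat\Psi(v)|\le e^{C_1KN-N|v-u_0|},\qquad|f(v)|\le e^{C_1KN}\qquad(v\in\mathbb R).$$

The region $|v-u_0|>3C_1K$ thus contributes at most $\frac12$ to (11), while $\int|\widehat\Psi|\le e^{C_1KN}$. So $|f(u_1)|\ge\frac12e^{-C_1KN}$ at some point $u_1$ with $|u_1-u_0|\le3C_1K$. ∎

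### 3.3 Proof of Theorem 2

Let $u\in[-K,\log N]$, and take $u_1$ from Property 4. The function
$$\varphi(w)=\tanh\big(\pi(w-u_1)/2\big)$$
maps the strip $|\operatorname{Im}w|<\frac12$ conformally onto the unit disc and sends $u_1$ to $0$. For $w\in[u,u+1]$,
$$\log\frac1{|\varphi(w)|}\ge1-|\varphi(w)|\ge e^{-\pi|w-u_1|}\ge e^{-CK}.$$
Apply (R3) to $f\circ\varphi^{-1}$ with $w_0=0$. By Properties 1 and 4, the number of zeros of $f$ in $[u,u+1]$ is at most $CKNe^{CK}$. Since $N\le2ne^{14K}$, this is at most $ne^{CK}$.

Because $\log n\le K^2$, at most $CK^2$ unit intervals cover $[-K,\log N]$. Hence $F$ has at most $ne^{CK}$ zeros in $[1/y,N]$. For large $B$ we have $1/y\le1/(4T)$ and $N\ge CnW$, so Lemma 2 leaves at most $Cn$ further positive zeros. Finally, fix $B$ and note that $K\le2B\sqrt{\log(2T)\log(2nT)}$. ∎

In the applications, $\mathcal B(n,T)$ denotes the right side of (3) with a sufficiently large absolute constant.

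## 4 Application to Image Segmentation

The method of Kapur, Sahoo and Wong (1985) divides a gray-level histogram into segments. It scores the division by the sum of the entropies of the normalized segments. Chakraborty, Paul and Das use $H_c$ in this score.

**Corollary 1.** *Consider two segmentations of a histogram with $n$ gray levels. Either their scores agree for every $c$, or they agree for at most $\mathcal B(n,T)$ values of $c>0$, where $T$ is the surprisal ratio of all their normalized segments.*

*Proof.* The difference of the scores vanishes at $c=0$. By (1), its derivative is a sum of at most $2n$ dilates of $\operatorname{sech}$. If all coefficients cancel, the scores agree identically. Otherwise Theorem 2 and Rolle's theorem apply. ∎

## 5 Application to Statistics: Identifying a Distribution

An entropy ignores labels, so it can determine a distribution only up to permutation. Almost linearly many orders achieve this, however they are placed.

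**Corollary 2.** *Let $0<p_-<p_+<1$ and $T=\log p_-/\log p_+$. Among probability vectors on $n$ points whose nonzero entries lie in $[p_-,p_+]$, the values of $H_c$ at any set of more than $\mathcal B(n,T)$ orders determine the vector up to permutation. If $n\ge3$ and $p_-<1/n<p_+$, no set of $n-2$ orders does so.*

*Proof.* The first statement is (3). The second is the dimension argument in the proof of Theorem 1. ∎

## 6 Application to Neural Networks

**Corollary 3.** *Let $w_1,\dots,w_n$ be nonzero real numbers with $\max|w_r|\le T\min|w_r|$. If the real function*
$$G(x)=a_0+\sum_{r=1}^na_r\tanh(w_rx)$$
*is not identically zero, it has at most $\mathcal B(n,T)$ distinct real zeros. The same holds with the logistic function in place of $\tanh$.*

*Proof.* We may assume that $G$ is not constant. Then $G'$ is even, and after equal values of $|w_r|$ are merged it has the form in Theorem 2 with $j=2$. If $G'$ has $Z$ positive zeros, Rolle's theorem shows that $G$ has at most $2Z+2$ distinct real zeros. The logistic function equals $\frac12(1+\tanh(x/2))$. ∎

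## 7 Conclusion

For surprisal ratio $n^{o(1)}$, the largest crossing number of two *t*-entropy curves is $n^{1+o(1)}$. The exponent is the same as for the Rényi entropy, with a sieve taking the place of the rule of signs.

We have not determined the true size of the factor $n^{o(1)}$. Our bound is also not almost linear when $T$ is a power of $n$, as happens when one probability equals $1-1/n$. An almost linear bound for all $T$, or for networks with hidden biases, would need a further idea.

## Appendix A: Proofs from Section 3.2

### Proof of Lemma 1

For $j=1$, the function $L$ is entire. For $j=2$, we have $L=\zeta$, and its pole is cancelled because $\omega(\pm i/2)=0$. Polynomial growth in strips is standard.

Write $s=\frac12+iz$. We use the expansions
$$\operatorname{sech}c=2\sum_{m\ge1}\chi_4(m)e^{-mc},\qquad\operatorname{sech}^2c=4\sum_{m\ge1}(-1)^{m-1}me^{-2mc},\tag{12}$$
where $\chi_4$ is the nontrivial character modulo $4$. Integrating termwise for $\operatorname{Re}s>1$ and continuing to $\operatorname{Re}s>0$ gives
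$$\widehat\kappa(z)=\begin{cases}2\Gamma(s)L(s),&j=1,\\ 2^{1-s}\Gamma(s+1)(1-2^{1-s})\zeta(s),&j=2.\end{cases}$$
Stirling's formula and $|L(\frac12+ix)|\le C(1+|x|)$ give the bound on $\widehat\kappa$.

For $j=1$, the functional equation is $L(1-s)=(2/\pi)^s\sin(\pi s/2)\Gamma(s)L(s)$. We take
$$g_+=\frac1{2\Gamma(s)},\qquad g_-=\frac12\Big(\frac2\pi\Big)^s\sin\frac{\pi s}2 .$$
For $j=2$, we have $\omega=(1-2^s)(1-2^{1-s})$ and $\zeta(1-s)=2(2\pi)^{-s}\cos(\pi s/2)\Gamma(s)\zeta(s)$. We take
$$g_+=\frac{2^{s-1}(1-2^s)}{\Gamma(s+1)},\qquad g_-=\frac{1-2^s}{s}\,\pi^{-s}\cos\frac{\pi s}2 .$$
These functions are entire, grow at most exponentially in horizontal strips, and satisfy the stated identities. The bound on $g_-$ is immediate.

Stirling's formula and the reflection formula give $|1/\Gamma(s)|\le e^{C|s|}|s|^{-\operatorname{Re}s}$ for $|s|\ge1$. On $|\eta|=N$ we have $\operatorname{Re}s=\frac12-\eta$ and $N/2\le|s|\le2N+|x|$. Hence
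$$|s|^{-\operatorname{Re}s}\le N^\eta(|s|/N)^\eta\le N^\eta\max(2^N,e^{|s|}),$$
which proves the bound on $g_+$. ∎

### Proof of Lemma 2

Let $\xi_1,\dots,\xi_h$ be distinct points of an interval $I\subset[0,R]$, and let $\alpha_1,\dots,\alpha_h$ be not all zero. By Vandermonde's determinant,
$$J=\max_{0\le b<h}\Big|\sum_r\alpha_r\xi_r^b\Big|>0.$$
For every smooth function $\phi$ on $I$, Newton's interpolation formula gives
$$\Big|\sum_r\alpha_r\phi(\xi_r)\Big|\le J\sum_{b<h}(1+R)^b\,\frac{\max_I|\phi^{(b)}|}{b!}.\tag{13}$$
Indeed, the $b$-th divided difference has modulus at most $\max_I|\phi^{(b)}|/b!$. The absolute values of the coefficients of $\prod_{r\le b}(\xi-\xi_r)$ sum to at most $(1+R)^b$.

*Small $c$.* Take $h=n$, $\alpha_r=a_r$ and $\xi_r=(t_r/T)^2\in[0,1]$. For $|w|\le1$, the function $\phi(\xi)=\operatorname{sech}^j(w\sqrt\xi)$ is analytic and bounded by $C$ on $|\xi|\le2$, because $\sqrt2<\pi/2$. By Cauchy's estimate and (13),
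$$|F(w/T)|\le C2^nJ\qquad(|w|\le1).$$

Write $\operatorname{sech}^jw=\sum_bk_bw^{2b}$. The product $\cos w=\prod_{m\text{ odd}}\big(1-4w^2/(m\pi)^2\big)$ shows that $|k_b|\ge(2/\pi)^{2b}$. The coefficient of $w^{2b}$ in $F(w/T)$ is $k_b\sum_ra_r\xi_r^b$. By Cauchy's estimate, there is therefore a point $w_0$ with $|w_0|=\frac14$ and
$$|F(w_0/T)|\ge(2\pi)^{-2n}J.$$
Each zero with $|w|\le\frac14$ contributes at least $\log(15/8)$ to the sum in (R3). There are thus at most $Cn$ such zeros.

*Large $c$.* Suppose that, for some $h\le n$, the Wronskian of the first $h$ functions $\operatorname{sech}^j(t_r\,\cdot)$ vanishes at $c$. Then some nontrivial combination of them, with coefficients $a'_r$, has vanishing derivatives of orders $0,\dots,h-1$ at $c$.

Take $\xi_r=jt_r\in[1,2T]$ and $\alpha_r=a'_re^{-\xi_rc}$, and let $b<h$ attain the maximum that defines $J$. Insert (12) into the derivative of order $b$ and isolate the term $m=1$. This gives
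$$J\le\sum_{m\ge2}m^{b+1}\Big|\sum_r\alpha_r\phi_m(\xi_r)\Big|,\qquad\phi_m(\xi)=\xi^be^{-(m-1)c\xi}.$$
Within distance $\frac12$ of $[1,2T]$ we have $|\phi_m|\le(3T)^ne^{-(m-1)c/2}$. By Cauchy's estimate and (13), the inner sum has modulus at most $J(6T)^{2n}e^{-(m-1)c/2}$. Since $m^{b+1}\le e^{(m-1)n}$, we obtain
$$1\le(6T)^{2n}\sum_{m\ge2}e^{-(m-1)(c/2-n)}.$$
This is false for $c\ge CnW$. So none of the Wronskians vanishes on $[CnW,\infty)$, and (R4) completes the proof. ∎
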